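\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[scale={0.74,0.78}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Necessity of depth for localized learning near a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui, Lin and Zhou proposed that, when samples lie approximately on an unknown $d$-dimensional manifold in $\R^D$, deep nets learn at a rate governed by $d$ and shallow nets at a rate governed by $D$. Their evidence was a comparison of upper bounds for inputs lying exactly on the manifold. We prove both halves of the proposal for inputs displaced from the manifold by noise that is uniform in a ball of radius $r$. For outputs of regularity $s$ along the manifold, a net with three hidden layers learns the regression function from $m$ samples at the rate $m^{-2s/(2s+d)}$, up to a factor $D^{d+1}\log m$. This holds for every $r\in[0,1]$ and every distribution on the manifold. On the other hand, on every smooth compact manifold with its uniform distribution, and for every small $r>0$, one hidden layer of $n$ neurons leaves a squared error of order at least $r^{2s}n^{-(2s+d+1)/(D-1)}$, whatever its weights and activation functions. Over all distributions, the exact order of this error is $n^{-1/(D-1)}$. Near a line segment, shallow nets need $2^D$ neurons for an accuracy that deep nets reach with polynomially many.
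\end{abstract}

\section{Introduction}

Data are often recorded with many coordinates but generated by few degrees of freedom. A standard explanation for the success of deep learning is that networks with several hidden layers (deep nets) exploit this, whereas networks with one hidden layer (shallow nets) do not. The first half of the explanation is well established. If the inputs lie on a $d$-dimensional manifold in $\R^D$, then deep nets learn a regression function of regularity $s$ at the rate $m^{-2s/(2s+d)}$, up to logarithmic factors \cite{SH,CJLZ,NI}. The second half requires a lower bound, and that is the subject of this paper.

The comparison was placed in the framework of Learning Theory by Chui, Lin and Zhou \cite{CLZ}. They began from the premise that the samples lie \emph{approximately} on an unknown manifold. Building on the failure of shallow nets to provide localized approximation \cite{CLM}, they designed a net with one square-rectifier layer and two Heaviside layers, whose purpose is to compute local averages. They then set its rate against the rate $m^{-2s/(2s+D)}\log^2m$ known for shallow nets \cite{Mai06}.

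This leaves two gaps. The analysis in \cite{CLZ} concerns inputs lying exactly on the manifold, with weights computed from its charts. Moreover, the rate quoted for shallow nets is only an upper bound. The second gap is serious, since on an exact manifold, methods with no depth at all also adapt to $d$ \cite{BL,HS}. It cannot be closed by counting dimensions as in \cite{Mai99}, because the family of targets is no larger than a class of functions of $d$ variables.

We close both gaps by taking the premise literally. The output depends on a point of the manifold, and the learner sees this point after a displacement drawn uniformly from a ball of radius $r$. The regression function is then itself a local average. We show that three hidden layers, with the activation functions of \cite{CLZ}, learn it at the intrinsic rate for all $r$, with no knowledge of the manifold. Our main result is that shallow nets cannot do so. On every smooth compact manifold, their approximation exponent is at most $(2s+d+1)/(D-1)$. Consequently, any algorithm that returns a shallow net of width at most $m^a$ has a learning exponent of order at most $ad/D$. The result allows arbitrary weights and a different activation function in each neuron.

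Section \ref{S2} describes the sampling model and the deep net. The main results are stated in Section \ref{S3}, compared with earlier work in Section \ref{S4}, and proved in Section \ref{S5}.

\section{Construction of Deep Nets}\label{S2}

Throughout, $1\le d<D$. We write $B(x,t)$ for the closed Euclidean ball, $\B=B(0,1)$, and $I_G$ for the indicator function of a set $G$. The symbol $|\cdot|$ denotes the norm of a vector or the Lebesgue measure of a set, and $V_r=|B(0,r)|$. Our deep net uses the Heaviside function $\sigma_0=I_{[0,\infty)}$ and the square-rectifier $\sigma_2(t)=\max\{0,t\}^2$.

\subsection{Samples near a manifold}

Let $\X\subset\B$ be compact and let $0\le r\le1$. Let $(Z,Y)$ take values in $\X\times[-1,1]$. Denote the law of $Z$ by $\mu$, and put $g(z)=\E[Y|Z=z]$. The observed input is
\begin{equation}\label{model}
X=Z+r\xi,
\end{equation}
where $\xi$ is uniform in $\B$ and independent of $(Z,Y)$. The sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from the law $\rho$ of $(X,Y)$. The object to be learned is the regression function $f_\rho(x)=\E[Y|X=x]$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$, where $\rho_X$ is the law of $X$.

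For $r=0$ we have $f_\rho=g$, which is the setting analyzed in \cite{CLZ}. For $r>0$, the density of $X$ given $Z=z$ is $I_{B(z,r)}/V_r$, and Bayes' formula gives the following.

\begin{proposition}\label{P1}
Let $r>0$ and $b(x)=\mu(B(x,r))$. Then $d\rho_X=b(x)\,dx/V_r$, and
\[
f_\rho(x)=\frac1{b(x)}\int_{B(x,r)}g\,d\mu\qquad\text{when }b(x)>0 .
\]
\end{proposition}

\subsection{Localized approximation and local averaging}

The first hidden layer consists of the $4D$ neurons $\sigma_2(\pm x^{(\ell)})$ and $\sigma_2(\pm(x^{(\ell)}+1))$, $1\le\ell\le D$. Since $t^2=\sigma_2(t)+\sigma_2(-t)$ and $2t=(t+1)^2-t^2-1$, every squared distance $|x-\zeta|^2$ is an affine function of their outputs. The second hidden layer localizes:
\[
N_{2,k}(x)=\sigma_0\big(t_k^2-|x-\zeta_k|^2\big)=I_{B(\zeta_k,t_k)}(x),\qquad k=1,\dots,n .
\]
The third hidden layer averages. For $p_k\ge0$, $a_k\in[-1,1]$ and $\theta_j=-1+2j/n$, put
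\begin{equation}\label{net}
N_3(x)=-1+\frac2n\sum_{j=1}^n\sigma_0\Big(\sum_{k=1}^np_k(a_k-\theta_j)N_{2,k}(x)\Big).
\end{equation}
Let $\mathcal H_n$ be the set of all such nets. Each is bounded by $1$, has $4D+2n$ neurons, and is determined by the $(D+3)n$ real parameters in $(\zeta_k,t_k,p_k,a_k)_{k=1}^n$.

\begin{proposition}\label{P2}
At every point where the local average
\begin{equation}\label{avg}
\bar a(x)=\frac{\sum_kp_ka_kI_{B(\zeta_k,t_k)}(x)}{\sum_kp_kI_{B(\zeta_k,t_k)}(x)}
\end{equation}
has a positive denominator, $|N_3(x)-\bar a(x)|\le2/n$.
\end{proposition}

Indeed, the outer sum in (\ref{net}) counts the levels $\theta_j$ with $\theta_j\le\bar a(x)$.

\subsection{Fine-tuning}

Since the manifold is unknown and is not observed directly, the parameters are tuned on the sample. Let $\mathcal E_S(f)=\frac1m\sum_{i}(f(x_i)-y_i)^2$. For $m\geq2$, we define $N_3^F$ to be a net that minimizes
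\begin{equation}\label{erm}
\mathcal E_S(N_3)+\kappa\,\frac{nD\log m}{m}\qquad\text{over }2\le n\le m,\quad N_3\in\mathcal H_n .
\end{equation}
Here $\kappa$ is an absolute constant, fixed in the proof of Theorem \ref{T1}. The minimum exists because these nets have only finitely many restrictions to the sample. The estimator uses no information about $\X$, $\mu$, $d$, $r$ or the regularity of $g$.

\section{Learning Rate Analysis}\label{S3}

We make one assumption on the size of $\X$ and one on the regularity of $g$. The measure $\mu$ is arbitrary.

\begin{assumption}\label{A1}
There is $A\ge1$ such that, for every $0<\varepsilon\le1$, the set $\X$ is covered by at most $A\varepsilon^{-d}$ sets of diameter at most $\varepsilon$.
\end{assumption}

\begin{assumption}\label{A2}
For some $0<s\le1$, we have $|g(z)|\le1$ and $|g(z)-g(z')|\le|z-z'|^s$ for all $z,z'\in\X$. That is, $g$ belongs to the unit ball of the Banach space $Lip^s(\X)$.
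\end{assumption}

A compact connected $d$-dimensional smooth submanifold satisfies Assumption \ref{A1}. Its geodesic and Euclidean distances are comparable, so Assumption \ref{A2} agrees with the smoothness assumption of \cite{CLZ} up to normalization. Our first theorem concerns deep nets.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, for all $0\le r\le1$ and $n,m\ge2$,
\begin{align}
\inf_{N_3\in\mathcal H_n}\|N_3-f_\rho\|_\rho^2&\le CD^{d+1}\log n\cdot\min\Big\{n^{-\frac{2s}d},\ r^{-(d+1-2s)}\,n^{-\frac{d+1}d}\Big\},\label{deepapp}\\
\E\big[\|N_3^F-f_\rho\|_\rho^2\big]&\le CD^{d+1}\log m\cdot\min\Big\{m^{-\frac{2s}{2s+d}},\ r^{-\frac{d(d+1-2s)}{2d+1}}\,m^{-\frac{d+1}{2d+1}}\Big\},\label{deeplearn}
\end{align}
where $C$ depends only on $A$, $d$ and $s$. For $r=0$ the second entries are omitted.
\end{theorem}

The exponent $2s/(2s+d)$ is the best that can hold for all $r$, since it is optimal for $r=0$ \cite[Chapter 3]{GKKW}. For a fixed $r>0$, the learning rate is faster than $m^{-1/2}$.

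We turn to shallow nets. Let
\[
\Sigma_n=\Big\{\sum_{j=1}^n\phi_j(w_j\cdot x):\ |w_j|=1,\ \phi_j\in L^2_{\rm loc}(\R)\Big\},\qquad
E_n(\rho)=\inf_{u\in\Sigma_n}\|u-f_\rho\|_\rho^2 .
\]
The set $\Sigma_n$ contains every net with one hidden layer of $n$ neurons, for any locally square-integrable activation functions and any weights. The following is our main result.

\begin{theorem}\label{T2}
Let $\X\subset\B$ be any compact connected $d$-dimensional $C^\infty$ submanifold without boundary, let $\mu$ be its uniform distribution, and let $0<s\le1$. There are $c,r_0>0$, depending only on $\X$, $D$ and $s$, such that for all $0<r\le r_0$ and $n\ge1$, some $g$ satisfying Assumption \ref{A2} gives
\begin{equation}\label{main}
E_n(\rho)\ge c\,r^{2s}\,n^{-\frac{2s+d+1}{D-1}} .
\end{equation}
Moreover, for each fixed $0<r\le r_0$, all $g$ in the unit ball of $Lip^s(\X)$ outside a meagre set satisfy $\limsup_{n}n^\gamma E_n(\rho)=\infty$ for every $\gamma>(2s+d+1)/(D-1)$.
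\end{theorem}

For fixed $r$, comparison with (\ref{deepapp}) shows that deep nets have a strictly larger approximation exponent as soon as $D\ge d+3$. Since (\ref{main}) holds for the best shallow net, it also applies to every method of training.

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T2}, let $a>0$, and let $u_S$ be the output of any learning algorithm that returns a shallow net with at most $m^a$ neurons. Then
\[
\sup_g\E\big[\|u_S-f_\rho\|_\rho^2\big]\ge c\,r^{2s}\,m^{-\frac{a(2s+d+1)}{D-1}},
\]
where the supremum is over all $g$ satisfying Assumption \ref{A2}.
\end{corollary}

Some restriction on the width is unavoidable, since a sufficiently wide shallow net can imitate any estimator. The noise, on the other hand, may tend to zero. If $r=r_0m^{-\theta}$ with any $0\le\theta<1/(2s+d)$, then shallow nets of width $m^a$ fall short of (\ref{deeplearn}) by a power of $m$ whenever $D$ is large enough in terms of $a,d,s,\theta$.

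When $\mu$ is unrestricted, as it is in Theorem \ref{T1}, we can determine the exact order of the error of shallow nets.

\begin{theorem}\label{T3}
Let $0<r\le1$, and suppose that $\X$ contains two points at distance $r$. There are $c,C>0$, depending only on $D$, such that for all $n\ge1$,
\[
c\,r^{2s}\,n^{-\frac1{D-1}}\le\sup_{\mu,g}E_n(\rho)\le C\,r^{-1}\,n^{-\frac1{D-1}} .
\]
The supremum is over all probability measures $\mu$ on $\X$ and all $g$ satisfying Assumption \ref{A2}.
\end{theorem}

The last theorem shows that the separation does not rest on constants that deteriorate rapidly with $D$.

\begin{theorem}\label{T4}
Let $D\ge8$ and $0<r\le1/2$, and let $\mu$ be uniform on the segment $\X=[-1,1]\times\{0\}^{D-1}$. For every $n\ge1$, some $g$ satisfying Assumption \ref{A2} gives
\[
E_n(\rho)\ge c\,r^{2s}D^{-5}\,n^{-\frac{2s+2}{D-2}},
\]
where $c>0$ is an absolute constant.
\end{theorem}

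For $r=1/2$, therefore, $2^D$ neurons in one hidden layer leave a squared error of order at least $D^{-5}$. By (\ref{deepapp}), a deep net does better with polynomially many neurons.

\section{Related Work and Discussions}\label{S4}

Earlier results for deep nets near a manifold are mainly of two kinds. In \cite{JSLH,ZCWLZ,NL}, the data are close enough to a low-dimensional set to look low-dimensional at the resolution of the estimator. In our notation this corresponds to $r\lesssim m^{-1/(2s+d)}$, the easy case of Theorem \ref{T1}. In \cite{CK,WM}, the tube may be thick, but the regression function is assumed to depend only on the nearest point of the manifold. In model (\ref{model}) it depends on the distance from the manifold as well, and this dependence is what defeats shallow nets. Prediction from inputs observed with error is also a classical topic in statistics, where the smoothing effect of the error is well known \cite{CDH}.

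The closest lower bounds concern radial functions. Oskolkov \cite{Osk} in the plane, and Konovalov, Leviatan and Maiorov \cite{KLM} in general, showed that on radial targets $n$ ridge functions are essentially no better than polynomials of degree $n^{1/(D-1)}$. Chui, Lin and Zhou \cite{CLZ19} used this to compare deep and shallow nets under rotation invariance. Exponential separations for radial and other specially chosen targets, including the indicator of a ball, appear in \cite{ES,SS,Dan}, and more recently in \cite{BGO,ZR}. Theorem \ref{T4} rests on the radial theory, because the regression function of a segment is radial in the normal variables. The lower bound in Theorem \ref{T3} likewise reduces to a piece of the indicator of a ball.

Theorem \ref{T2} does not follow from these results, since a general manifold has no symmetry. To our knowledge, it is the first published lower bound that places the ambient dimension in the exponent for shallow nets near an arbitrary smooth manifold. Its proof extends the Fourier argument of Eldan and Shamir \cite{ES}, which needs a heavy-tailed input distribution, to a bounded window. We use the fact that all translates of a shallow net have the same directions, together with the orthogonal expansion of ridge functions \cite{LS,Pet}. A different rank argument for unrestricted weights is given in \cite{ZR}. The proof of Theorem \ref{T1} combines the stratified sampling of Makovoz \cite{Mak} with Kneser's inequality for parallel sets \cite{Kne}, which handles the denominator of the local average for arbitrary $\mu$.

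Several questions remain. We have not shown that the exponent in Theorem \ref{T2} is exact, or that the logarithm in Theorem \ref{T1} is needed. We give no efficient algorithm for (\ref{erm}). Finally, the lower bounds use the jump of the noise density across a curved boundary. The remark at the end of Section \ref{S5} covers other densities with such a jump, including the truncated Gaussian. For untruncated Gaussian noise the regression function is analytic, and our argument does not apply.

\section{Proofs of the main results}\label{S5}

We begin with five lemmas. The first controls the mass that $\mu$ places near the boundary of a typical ball.

\begin{lemma}\label{L1}
Let $0<h<r\le1$, $q(x)=b(x)-\mu(B(x,r-h))$ and $T=\X+B(0,r)$. For $0<\delta\le1$,
\[
\int_{\{b\ge\delta\}}\frac{q(x)}{b(x)}\,dx\le e^2\,\frac{Dh}r\,|T|\log\frac2\delta .
\]
Under Assumption \ref{A1}, we also have $|T|\le eA(D/r)^dV_r$.
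\end{lemma}

{\bf Proof.} Let $P\subset\X$ be finite, and let $G_z$ be the Voronoi cell of $z\in P$. The dilation with center $z$ and ratio $1-h/r$ maps $G_z\cap B(z,r)$ into $G_z\cap B(z,r-h)$. Summing over $z$ gives $|P+B(0,r-h)|\ge(1-h/r)^D|P+B(0,r)|$. Hence
\[
|P+B(0,r)|-|P+B(0,r-h)|\le\frac{Dh}r|T| .
\]
Let $P$ be a Poisson process of intensity $t\mu$, and take expectations. Since $P$ misses a set $G$ with probability $e^{-t\mu(G)}$,
\[
t\int q\,e^{-tb}\,dx\le\int\big(e^{-t(b-q)}-e^{-tb}\big)\,dx\le\frac{Dh}r|T| .
\]
Divide by $t$ and integrate over $1\le t\le2/\delta$. For $\delta\le b\le1$ this interval contains $[1/b,2/b]$, so the integral of $e^{-tb}$ over it is at least $e^{-2}/b$. This proves the first claim. For the second, cover $\X$ by at most $A(D/r)^d$ balls of radius $r/D$. The concentric balls of radius $r(1+1/D)$ cover $T$. $\Box$

\medskip
Let $\Pi_L$ be the orthogonal projection of $L^2(\B)$ onto the polynomials of degree at most $L$. The next fact is classical \cite{LS,Pet}.

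\begin{lemma}\label{L2}
If $|w|=1$, then $\Pi_L[\phi(w\cdot x)]$ is a polynomial in $w\cdot x$.
\end{lemma}

{\bf Proof.} Averaging over the slices $\{x\in\B:w\cdot x=t\}$ is the orthogonal projection onto functions of $w\cdot x$. Write $x=tw+x'$ with $x'\perp w$. The average of $t^i(x')^\alpha$ is zero if $|\alpha|$ is odd, and is a multiple of $t^i(1-t^2)^{|\alpha|/2}$ otherwise. So this self-adjoint operator preserves the range of $\Pi_L$, and therefore commutes with $\Pi_L$. $\Box$

\medskip
Write $\widehat F(\omega)=\int F(x)e^{-i\omega\cdot x}dx$. The following lemma says that, below frequency $L$, a shallow net can reproduce a function only on a set of frequencies of volume $\mathcal O(nL)$.

\begin{lemma}\label{L3}
There is $C$, depending only on $D$, with the following property. For every $u\in\Sigma_n$ and integer $L\ge1$, there is $W:\R^D\to[0,1]$ with $\int W\le CnL$ such that, for all $F\in L^2(\R^D)$,
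\[
\|F\|_{L^2(\B)}^2\le C\|F-u\|_{L^2(2\B)}^2+C\int|\widehat F(\omega)|^2\Big(W(\omega)+\min\Big\{1,\frac{|\omega|^2}{L^2}\Big\}\Big)d\omega .
\]
\end{lemma}

{\bf Proof.} Let $G_y$ be the restriction of $G(y+\cdot)$ to $\B$, and let $\|\cdot\|$ be the norm of $L^2(\B)$. Since $\int_\B\|G_y\|^2dy=\int|G(x)|^2\,|\B\cap B(x,1)|\,dx$,
\begin{equation}\label{window}
2^{-D}|\B|\,\|G\|^2\le\int_\B\|G_y\|^2dy\le|\B|\,\|G\|_{L^2(2\B)}^2 .
\end{equation}
Let $w_1,\dots,w_n$ be the directions of $u$. Let $\mathcal V$ be the span of the functions $(w_j\cdot x)^l$ with $j\le n$ and $0\le l\le L$, and let $P$ be the orthogonal projection of $L^2(\B)$ onto $\mathcal V$. Every translate of $u$ has the same directions, so Lemma \ref{L2} gives $\Pi_Lu_y\in\mathcal V$. Thus $(\Pi_L-P)u_y=0$, and
\begin{equation}\label{split}
F_y=(\Pi_L-P)(F-u)_y+(F_y-\Pi_LF_y)+PF_y .
\end{equation}

The first term has norm at most $\|(F-u)_y\|$. For the second, split $F$ into its parts with frequencies $|\omega|\le L$ and $|\omega|>L$. Apply Jackson's inequality $\|G-\Pi_LG\|\le CL^{-1}\|\nabla G\|_{L^2(\R^D)}$ to the former part, and the trivial bound to the latter. This gives
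\[
\|F_y-\Pi_LF_y\|^2\le C\int|\widehat F|^2\min\{1,|\omega|^2/L^2\}\,d\omega .
\]
For the third term, let $(e_i)$ be an orthonormal basis of $\mathcal V$, extended by zero outside $\B$, and put $W=|\B|^{-1}\sum_i|\widehat e_i|^2$. Bessel's inequality gives $W\le1$. Plancherel's theorem gives $\int W\le C\dim\mathcal V\le2CnL$, and also
\[
\int_{\R^D}\|PF_y\|^2dy=\sum_i\int_{\R^D}\Big|\int F(y+x)e_i(x)\,dx\Big|^2dy=\frac{|\B|}{(2\pi)^{D}}\int|\widehat F|^2W\,d\omega .
\]
Integrate the squared norm of (\ref{split}) over $y\in\B$ and use (\ref{window}). $\Box$

\medskip
We apply this to sums of functions carried by thin spherical shells.

\begin{lemma}\label{L4}
For every $\Lambda\ge1$ there is $c=c(D,\Lambda)>0$ such that the following holds. Let $0<h\le1$. Let $\nu_1,\dots,\nu_K$ be signed measures on $\R^D$, each with total mass zero, total variation at most $1$, and support of diameter at most $2h$. Let $\chi$ be supported in $3\B$, with $\|\chi\|_{C^{2D+2}}\le\Lambda$. Suppose that the functions $F_k(y)=\chi(y)\,\nu_k(B(y,10))$ satisfy
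\begin{equation}\label{mass}
\|F_k\|_{L^2(\B)}^2\ge h/\Lambda,\qquad k=1,\dots,K .
\end{equation}
If $nh^{D-1}\le c$, then there are signs $\varepsilon_k=\pm1$ such that
\[
\Big\|\sum_{k=1}^K\varepsilon_kF_k-u\Big\|_{L^2(2\B)}^2\ge cKh\qquad\text{for all }u\in\Sigma_n .
\]
\end{lemma}

{\bf Proof.} Constants in this proof depend only on $D$ and $\Lambda$. Put $\jb\omega=1+|\omega|$ and
\[
M(\omega)=\min\{1,h\jb\omega\}\,\jb\omega^{-(D+1)/2}.
\]
We have $|\widehat\nu_k(\omega)|\le\min\{1,2h|\omega|\}$, and the Fourier transform of $I_{B(0,10)}$ is at most $C\jb\omega^{-(D+1)/2}$ in modulus. Furthermore, $M(\omega-\eta)\le M(\omega)\jb\eta^{(D+3)/2}$ and $|\widehat\chi(\eta)|\le C\jb\eta^{-2D-2}$. Convolution with $\widehat\chi$ therefore gives $|\widehat F_k|\le CM$.

Let $F=\sum_k\varepsilon_kF_k$ with independent uniform signs. Then
\[
\E\|F\|_{L^2(\B)}^2\ge Kh/\Lambda,\qquad\E|\widehat F|^2\le CKM^2,\qquad\E|\widehat F|^4\le CK^2M^4 .
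\]
For $0<\delta<1$, put $R=\delta/h$ and $L=\lceil1/(\delta h)\rceil$. The weight in Lemma \ref{L3} satisfies $W\le1$ and $\int W^2\le CnL$. By the Schwarz inequality, every $u\in\Sigma_n$ thus satisfies
\begin{equation}\label{rem}
\|F\|_{L^2(\B)}^2\le C_1\|F-u\|_{L^2(2\B)}^2+C_1\mathcal R,
\end{equation}
where
\[
\mathcal R=\int_{\jb\omega\le R}|\widehat F|^2+\int|\widehat F|^2\min\Big\{1,\frac{|\omega|^2}{L^2}\Big\}+\Big(nL\int_{\jb\omega>R}|\widehat F|^4\Big)^{1/2}
\]
does not depend on $u$. Integration in polar coordinates yields
\[
\int_{\jb\omega\le R}M^2\le Ch^2R,\qquad
\int M^2\min\Big\{1,\frac{|\omega|^2}{L^2}\Big\}\le\frac CL,\qquad
\int_{\jb\omega>R}M^4\le CR^{-D-2}.
\]
Hence
\[
\E\mathcal R\le CKh\Big(\delta+\big(nh^{D-1}\delta^{-D-3}\big)^{1/2}\Big),
\]
which is at most $2CKh\delta$ when $nh^{D-1}\le\delta^{D+5}$. Fix $\delta$ so small that $2CC_1\delta\le1/(2\Lambda)$. Then some choice of signs gives $\|F\|_{L^2(\B)}^2-C_1\mathcal R\ge Kh/(2\Lambda)$, and (\ref{rem}) completes the proof. $\Box$

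\medskip
The last lemma is a form of the radial estimate of \cite{Osk,KLM}. We include a proof because we need constants independent of the dimension.

\begin{lemma}\label{L5}
Let $\B'$ be a ball centered at the origin of $\R^p$, $p\ge3$, and let $G\in L^2(\B')$ be radial. Let $k\ge1$, and let $u$ be a sum of $n\le\frac12\binom{p-1+k}{k}$ ridge functions in $L^2(\B')$. Then
\[
\|G-u\|_{L^2(\B')}^2\ge\frac12\min_{\deg P<k}\big\|G-P(|\cdot|^2)\big\|_{L^2(\B')}^2 .
\]
\end{lemma}

{\bf Proof.} We may take $\B'$ to be the unit ball. Let $\Delta_j=\Pi_j-\Pi_{j-1}$, and let $U_j$ be the Gegenbauer polynom $C_j^{p/2}$. By Lemma \ref{L2}, $\Delta_ju=\sum_lc_lU_j(w_l\cdot x)$, where $w_1,\dots,w_n$ are the directions of $u$.

Let $\varsigma$ be the uniform probability measure on the unit sphere. Let $\mathcal Q_j\subset L^2(\varsigma)$ be the space of homogeneous polynomials of degree $j$, which has dimension $\Theta_j=\binom{p-1+j}{j}$. We use two standard identities \cite{Pet}:
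\begin{itemize}
\item[(i)] $\int_{\B'}U_j(w\cdot x)U_j(w'\cdot x)\,dx$ is a positive constant times $U_j(w\cdot w')$;
\item[(ii)] $U_j(w\cdot w')$ is a positive constant times the reproducing kernel of $\mathcal Q_j$.
\end{itemize}
It follows that, for a signed measure $\nu$ on the sphere, the norm of $\int U_j(w\cdot x)\,d\nu(w)$ in $L^2(\B')$ is a fixed positive multiple of the norm $\|\nu\|_*$ of $\nu$ as a functional on $\mathcal Q_j$.

Since $G$ is radial, $\Delta_jG$ vanishes for odd $j$ and is a multiple of $\int U_j(w\cdot x)\,d\varsigma(w)$ for even $j$. For even $j$ we also have $\|\varsigma\|_*=1$.

Let $j=2i$ with $i\ge k$. Take an orthonormal basis of the subspace of $\mathcal Q_i$ that vanishes at $w_1,\dots,w_n$, and let $\Psi\in\mathcal Q_j$ be the sum of the squares of its elements. Then $\Psi(w_l)=0$ for all $l$, $0\le\Psi\le\Theta_i$ on the sphere, and $\int\Psi\,d\varsigma\ge\Theta_i-n\ge\Theta_i/2$. So, for any coefficients $c_l'$,
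\[
\Big\|\varsigma-\sum_lc'_l\delta_{w_l}\Big\|_*^2\ge\frac{(\int\Psi\,d\varsigma)^2}{\int\Psi^2\,d\varsigma}\ge\frac{\int\Psi\,d\varsigma}{\Theta_i}\ge\frac12 .
\]
Thus $\|\Delta_j(G-u)\|^2\ge\frac12\|\Delta_jG\|^2$. Summing over $i\ge k$ gives $\|G-u\|^2\ge\frac12\|G-\Pi_{2k-2}G\|^2$. Finally, $\Pi_{2k-2}G$ is a polynomial of degree less than $k$ in $|x|^2$. $\Box$

\bigskip
{\bf Proof of Theorem \ref{T1}.} Constants depend only on $A$, $d$ and $s$. There are four steps.

{\it Step 1: Discretization.} The bound (\ref{deepapp}) is trivial for $n<4A+2$, so we may assume that $h=((4A+2)/n)^{1/d}\le1$. Partition $\X$ into at most $Ah^{-d}$ Borel cells of diameter at most $h$. On a cell $Q$, write
\[
g=\alpha\sup_Qg+(1-\alpha)\inf_Qg
\]
with a measurable function $\alpha:Q\to[0,1]$. Assign the values $\sup_Qg$ and $\inf_Qg$ to the measures $\alpha\mu|_Q$ and $(1-\alpha)\mu|_Q$, respectively. Divide each nonzero one of these measures into the least number of identical parts of mass at most $h^d$. We obtain
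\begin{equation}\label{decomp}
\mu=\sum_{k=1}^K\mu_k,\qquad g\mu=\sum_{k=1}^Ka_k\mu_k,\qquad K\le(2A+1)h^{-d}=n/2 .
\end{equation}
Here $\mu_k$ has mass $p_k\in(0,h^d]$ and is carried by a cell $Q_k$, and $a_k$ is the supremum or the infimum of $g$ on $Q_k$. Draw independent points $\zeta_k\in Q_k$ with laws $\mu_k/p_k$.

For $\rho_X$-almost every $x$, some $Q_k$ meets $B(x,r)$, so some $\zeta_k$ is within $r+h$ of $x$. Moreover, Assumption \ref{A2} gives
\begin{equation}\label{osc}
|a_k-f_\rho(x)|\le(2r+2h)^s\qquad\text{whenever }|x-\zeta_k|\le r+h .
\end{equation}
Let $\bar a^+$ be the average (\ref{avg}) with all radii equal to $r+h$. It is defined $\rho_X$-almost everywhere and is within $(2r+2h)^s$ of $f_\rho$. The minimum in (\ref{deepapp}) is at least $n^{-2}$, so the error introduced by Proposition \ref{P2} is harmless. If $r\le h$, this minimum is comparable to $h^{2s}$, and (\ref{deepapp}) follows.

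{\it Step 2: Pointwise error for $r>h$.} Put $I_k=I_{B(\zeta_k,r)}$ and $\tilde b=\sum_kp_kI_k$. Define $\bar a=\sum_kp_ka_kI_k/\tilde b$ where $\tilde b>0$, and $\bar a=\bar a^+$ elsewhere. By (\ref{osc}), $|\bar a-f_\rho|\le4r^s$. The function $\bar a$ is a bounded pointwise limit of averages (\ref{avg}) over $2K\le n$ balls: give the balls of radius $r+h$ the weights $\eta p_k$, and let $\eta\downarrow0$. It therefore suffices to bound $\|\bar a-f_\rho\|_\rho$.

Fix $x$ with $b=b(x)>0$, and put $\Delta=\sum_kp_k(a_k-f_\rho(x))I_k(x)$. By (\ref{decomp}), $\E\tilde b=b$ and $\E\Delta=0$. The variable $I_k(x)$ is deterministic unless $Q_k$ meets both $B(x,r)$ and its complement. In that case $Q_k$ misses $B(x,r-h)$, and
\[
p_k^2\operatorname{Var}I_k(x)\le h^d\mu_k\big(B(x,r)\setminus B(x,r-h)\big).
\]
With $q$ as in Lemma \ref{L1}, summation gives $\operatorname{Var}\tilde b\le h^dq$ and $\E\Delta^2\le16r^{2s}h^dq$. If $\tilde b\ge b/2$, then $|\bar a-f_\rho|\le2|\Delta|/b$. By Chebyshev's inequality, the opposite event has probability at most $4h^dq/b^2$. Hence
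\begin{equation}\label{pt}
\E|\bar a(x)-f_\rho(x)|^2\le128\,r^{2s}h^d\,q(x)/b(x)^2 .
\end{equation}

{\it Step 3: Approximation error estimation.} We integrate against $d\rho_X=b\,dx/V_r$, using (\ref{pt}) where $b\ge h^{d+1}$ and the bound $16r^{2s}$ elsewhere. Lemma \ref{L1} gives
\begin{align*}
\E\|\bar a-f_\rho\|_\rho^2&\le\frac{Cr^{2s}}{V_r}\Big(h^{d+1}|T|+h^d\int_{\{b\ge h^{d+1}\}}\frac qb\,dx\Big)\\
&\le CD^{d+1}r^{2s}\Big(\frac hr\Big)^{d+1}\log n .
\end{align*}
Some choice of the points $\zeta_k$ achieves this bound. Since $r>h\ge n^{-1/d}$, the minimum in (\ref{deepapp}) is its second entry, and (\ref{deepapp}) is proved.

{\it Step 4: Learning rate deduction.} By Sauer's lemma, the functions $v\mapsto\sigma_0(w\cdot v)$ on $\R^p$ have at most $(l+1)^p$ restrictions to any $l$ points. Each $N_{2,k}$ is such a function of $(x,|x|^2,1)\in\R^{D+2}$. Once the second layer is fixed on $m$ points, the $mn$ outputs of the third layer are thresholds of fixed linear forms in $(p_ka_k,p_k)_k\in\R^{2n}$. For $n\le m$, the number of restrictions of $\mathcal H_n$ to $m$ points is thus at most
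\[
(m+1)^{n(D+2)}(mn+1)^{2n}\le m^{12nD}.
\]

We use the following case of \cite[Theorem 11.4]{GKKW}. Suppose that $|Y|\le1$, and that a class of functions bounded by $1$ has at most $\mathcal N$ restrictions to any $m$ points. Then, for $t>0$, the probability that some $f$ in the class satisfies
\[
\|f-f_\rho\|_\rho^2-2\big(\mathcal E_S(f)-\mathcal E_S(f_\rho)\big)\ge t
\]
is at most $14\mathcal Ne^{-c_*mt}$, where $c_*>0$ is an absolute constant.

Set $\kappa=7/c_*$, and write $\operatorname{pen}(n)$ for the penalty in (\ref{erm}). Apply the inequality to $\mathcal H_n$ with $2\operatorname{pen}(n)+t$ in place of $t$, and sum over $2\le n\le m$. With probability at least $1-2e^{-c_*mt}$, all these $n$ and all $N_3\in\mathcal H_n$ satisfy
\[
\|N_3-f_\rho\|_\rho^2\le2\big(\mathcal E_S(N_3)-\mathcal E_S(f_\rho)+\operatorname{pen}(n)\big)+t .
\]
Using the minimality of $N_3^F$ and integrating over $t$, we obtain, for every $2\le n\le m$,
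\[
\E\|N_3^F-f_\rho\|_\rho^2\le2\inf_{N_3\in\mathcal H_n}\|N_3-f_\rho\|_\rho^2+C\,\frac{nD\log m}m .
\]
If $r\le m^{-1/(2s+d)}$, take $n=\lceil m^{d/(2s+d)}\rceil$. Otherwise take $n=\lceil(mr^{2s-d-1})^{d/(2d+1)}\rceil$. Both choices lie in $[2,m]$, and (\ref{deepapp}) yields (\ref{deeplearn}). $\Box$

\bigskip
{\bf Proof of Theorem \ref{T2}.} Constants depend only on $\X$, $D$ and $s$. There are again four steps.

{\it Step 1: Rescaling.} Fix $z_0\in\X$. Put $\ell=r/10$ and use the coordinates $y=(x-z_0)/\ell$, rotated so that the tangent space at $z_0$ is $\R^d\times\{0\}$. This change of variables preserves $\Sigma_n$, and the noise now has radius $10$.

For small $r$, the rescaled manifold contains a graph $\Gamma(v)=(v,\Gamma'(v))$, with $v\in\R^d$ and $|v|\le20$, and this graph includes all points of the rescaled manifold in $20\B$. On the graph, the measure $\ell^{-d}\mu$ is the image of $J(v)\,dv$ for a smooth function $J$. As $r\to0$, the normal component $\Gamma'$ tends to zero and $J$ tends to a positive constant. The convergence holds with all derivatives, and it is uniform in $z_0$ by compactness.

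For $y\in3\B$, put
\[
\beta(y)=\ell^{-d}\,b(z_0+\ell y)=\int_{\{v:\,|\Gamma(v)-y|\le10\}}J(v)\,dv .
\]
When $\Gamma'=0$, each ray from the origin of $\R^d$ leaves the domain of integration exactly once, transversally, at a distance between $7$ and $13$. The unique transversal crossing persists for $r\le r_0$. By the implicit function theorem, the exit distance is smooth in $y$, with uniformly bounded derivatives. Writing the integral in polar coordinates, we find that on $3\B$ the function $\beta$ is bounded below by a positive constant and has uniformly bounded derivatives up to order $2D+2$.

Fix a smooth function $\chi_0$ that equals $1$ on $2\B$ and is supported in the interior of $3\B$. Then $\chi=\chi_0/\beta$ satisfies $\|\chi\|_{C^{2D+2}}\le C$. Also,
\begin{equation}\label{dens}
d\rho_X=\ell^d\beta(y)\,dy/V_{10}\ge c\,\ell^d\,dy\qquad\text{on }2\B .
\end{equation}

{\it Step 2: Choice of the target.} Let $h=h_0n^{-1/(D-1)}$, where $h_0\le1/10$ is a small constant. Let $e_1$ be the first coordinate vector. Choose $K\ge ch^{-d}$ points $v_k\in\R^d$ with $|v_k-10e_1|\le1/10$ and mutual distances at least $2h$.

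Fix a smooth function $\varphi\ge0$ on $\R^d$, supported in $\{|v|\le1/20\}$, with $\int\varphi=1/2$. Put
\[
\psi_k(v)=\varphi\Big(\frac{v-v_k}h+\frac{e_1}2\Big)-\varphi\Big(\frac{v-v_k}h-\frac{e_1}2\Big),
\]
and let $\nu_k$ be the image of $h^{-d}\psi_k(v)\,dv$ under $\Gamma$. For small $r_0$, each $\nu_k$ has total mass zero, total variation $1$, and support of diameter at most $2h$. Given signs $\varepsilon_k$ and a small constant $c_1>0$, define $g$ on the graph by
\begin{equation}\label{target}
g(z_0+\ell\,\Gamma(v))=c_1(\ell h)^s\sum_{k=1}^K\varepsilon_k\frac{\psi_k(v)}{J(v)} .
\end{equation}
By Proposition \ref{P1}, for $y\in2\B$ we have
\begin{equation}\label{rep}
f_\rho(z_0+\ell y)=c_1(\ell h)^sh^d\sum_{k=1}^K\varepsilon_kF_k(y),\qquad F_k(y)=\chi(y)\,\nu_k(B(y,10)) .
\end{equation}

{\it Step 3: The local lower bound.} We verify (\ref{mass}). Let $y\in\B$. On the ball $|v-10e_1|\le1/5$, the gradient of $v\mapsto|\Gamma(v)-y|$ is within $1/4$ of $e_1$, provided that $r_0$ is small. At points where $\psi_k>0$, we therefore have
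\[
|\Gamma(v)-y|-|\Gamma(v_k)-y|\le-\frac h2+\frac h{20}+\frac14\cdot\frac{11h}{20}<-\frac h4 .
\]
In the same way, this difference exceeds $h/4$ where $\psi_k<0$. Consequently, if
\[
\big|\,|y-\Gamma(v_k)|-10\,\big|\le h/4,
\]
then $B(y,10)$ contains all of the positive part of $\nu_k$ and none of the negative part, so $\nu_k(B(y,10))=1/2$. The sphere of radius $10$ about $\Gamma(v_k)$ passes within $1/5$ of the origin. Hence these points $y$ fill a subset of $\B$ of volume at least $ch$, and (\ref{mass}) holds with a constant $\Lambda$ independent of $h_0$.

Now fix $h_0$ small enough for Lemma \ref{L4} to apply, and take the signs that it provides. By (\ref{dens}) and (\ref{rep}), every $u\in\Sigma_n$ satisfies
\begin{equation}\label{local}
\int_{B(z_0,r/5)}|f_\rho-u|^2d\rho_X\ge c\,\ell^d(\ell h)^{2s}h^{2d}Kh\ge c'\,r^{d+2s}h^{2s+d+1}.
\end{equation}

{\it Step 4: Summation and generic targets.} Let $z_0$ range over a maximal $4r$-separated subset of $\X$. Such a set has at least $cr^{-d}$ points. The function (\ref{target}) is supported in $B(z_0,1.1r)$, and the left side of (\ref{local}) depends only on the values of $g$ in $B(z_0,1.2r)$. We may therefore add these functions, extended by zero, without affecting any of the estimates (\ref{local}).

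All the bumps have disjoint supports. So the sum $g$ satisfies $|g|\le Cc_1(\ell h)^s$, and its gradient along $\X$ is at most $Cc_1(\ell h)^{s-1}$. Geodesic and Euclidean distances on $\X$ are comparable, so Assumption \ref{A2} holds for small $c_1$. Adding (\ref{local}) over the disjoint balls $B(z_0,r/5)$ gives $E_n(\rho)\ge cr^{2s}h^{2s+d+1}$, which is (\ref{main}).

For the last assertion, fix $r$ and write $\epsilon_n(g)=E_n(\rho)^{1/2}$. The measure $\rho_X$ does not depend on $g$, and $g\mapsto f_\rho$ is a bounded linear map. Thus $\epsilon_n$ is continuous and homogeneous on $Lip^s(\X)$, and
\[
\epsilon_{2n}(g-g')\le\epsilon_n(g)+\epsilon_n(g').
\]
Let $\gamma>(2s+d+1)/(D-1)$ and $j\in\mathbb N$. The set of $g$ with $\epsilon_n(g)^2\le jn^{-\gamma}$ for all $n$ is closed. If it contained a ball, then taking differences would give $\epsilon_{2n}(g)^2=\mathcal O(n^{-\gamma})$ uniformly on the unit ball, contradicting (\ref{main}). The union of these sets over $j$ and rational $\gamma$ is therefore meagre. $\Box$

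\medskip
Corollary \ref{C1} follows by taking $n=\lfloor m^a\rfloor$, since $\|u_S-f_\rho\|_\rho^2\ge E_n(\rho)$ for every sample.

\bigskip
{\bf Proof of Theorem \ref{T3}.} Constants depend only on $D$.

{\it Step 1: Lower bound.} Let $z_0$ and $z_1=z_0+rw$ belong to $\X$, where $|w|=1$. Let $\mu$ give each of them mass $1/2$, and let $g(z)=\min\{1,|z-z_0|\}^s$. Use the coordinates $y=10(x-z_0)/r$. On $3\B$ we have $d\rho_X\ge dy/(2V_{10})$ and $f_\rho=\frac12r^sG$, where $G=I_{B(10w,10)}$.

For $h\le1/2$, put $\nu_1=\frac12(\delta_{(10-h)w}-\delta_{10w})$. Then
\[
\nu_1(B(y,10))=\tfrac12\big(G(y+hw)-G(y)\big),
\]
and this equals $1/2$ on a subset of $\B$ of volume at least $ch$. If $u\in\Sigma_n$, then $\frac12(u(\cdot+hw)-u)\in\Sigma_n$ as well. Apply Lemma \ref{L4} with $K=1$, $\chi=\chi_0$ and $h=h_0n^{-1/(D-1)}$, where $h_0$ is a small constant. The triangle inequality then gives $\|G-u\|^2_{L^2(3\B)}\ge ch$ for all $u\in\Sigma_n$, which proves the lower bound.

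{\it Step 2: Upper bound.} Let $f=f_\rho$ on $\{b>0\}\subset2\B$, and let $f=0$ elsewhere. Put $a(x)=f(x)b(x)=\int_{B(x,r)}g\,d\mu$. The symmetric difference of $B(0,r)$ and $B(y,r)$ has volume at most $CV_r|y|/r$. Hence translation by $y$ changes each of $a$ and $b$ by at most this amount in $L^1(\R^D)$. From $|f|\le1$ and the identity
\[
b(x)\big(f(x)-f(x+y)\big)=a(x)-a(x+y)+f(x+y)\big(b(x+y)-b(x)\big),
\]
we obtain
\begin{equation}\label{modulus}
\|f-f(\cdot+y)\|_\rho^2\le C|y|/r .
\end{equation}

Let $T_{2L+1}$ be the Chebyshev polynomial of degree $2L+1$. Let $k_L(y)$ be the multiple of $\prod_{i=1}^D\big(T_{2L+1}(y^{(i)}/4)/y^{(i)}\big)^4$ whose integral over $[-4,4]^D$ is $1$. This Jackson kernel is a nonnegative polynomial of degree $8DL$, and $\int_{[-4,4]^D}|y|\,k_L(y)\,dy\le C/L$. For $x\in2\B$,
\[
P(x):=\int_{[-4,4]^D}f(x+y)k_L(y)\,dy=\int_{2\B}f(x')k_L(x'-x)\,dx' ,
\]
so $P$ is a polynomial of degree at most $8DL$ there. By Jensen's inequality and (\ref{modulus}), $\|f-P\|_\rho^2\le C/(rL)$.

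Every polynomial of degree at most $l$ is a sum of $\binom{l+D-1}{D-1}$ ridge polynomials \cite{Pin}. For large $n$ we can therefore take $L\ge cn^{1/(D-1)}$ with $P\in\Sigma_n$. For bounded $n$ the claim is trivial. $\Box$

\bigskip
{\bf Proof of Theorem \ref{T4}.} All constants are absolute. Put
\[
k=\big\lceil(D-2)(2n)^{1/(D-2)}\big\rceil,\qquad\lambda=4\pi k\sqrt D,\qquad g(z)=\tfrac12(r/\lambda)^s\cos(\lambda z^{(1)}/r).
\]
Then $g$ satisfies Assumption \ref{A2}, $\binom{D-2+k}{k}\ge2n$, and $k\le3Dn^{1/(D-2)}$.

Write $x=(t,r\eta)$, with $\eta$ in the unit ball of $\R^{D-1}$. Let $\tau=\sqrt{1-|\eta|^2}$, and let $U$ be the uniform probability measure on that ball. For $|t|\le1/2$, Proposition \ref{P1} gives $b=r\tau$ and
\[
f_\rho=\tfrac12(r/\lambda)^s\cos(\lambda t/r)\,G(\eta),\qquad G(\eta)=\frac{\sin\lambda\tau}{\lambda\tau}.
\]
The ratio of the volumes of the unit balls of $\R^{D-1}$ and $\R^D$ is at least $c\sqrt D$. Hence $d\rho_X\ge c\,dt\,dU(\eta)$ when $|t|\le1/2$ and $\eta$ lies in the smaller ball $\B'=\{\tau\ge D^{-1/2}\}$.

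For almost every $t$, a function $u\in\Sigma_n$ restricts to a sum of $n$ ridge functions of $\eta$. Apply Lemma \ref{L5} with $p=D-1$ on each slice, and integrate over $|t|\le1/2$. This gives
\begin{equation}\label{slice}
E_n(\rho)\ge c\,(r/\lambda)^{2s}\min_{\deg P<k}\int_{\B'}|G-P(\tau^2)|^2\,dU .
\end{equation}

The interval $D^{-1/2}\le\tau\le2D^{-1/2}$ consists of $2k$ periods of $\sin\lambda\tau$. On it, the density of $\tau$ under $U$ is $(D-1)\tau(1-\tau^2)^{(D-3)/2}\ge c\sqrt D$. If $\deg P<k$, then $P(\tau^2)$ does not change sign on at least $k$ of these periods. On one third of each such period, we have $|\sin\lambda\tau|\ge1/2$ and $P(\tau^2)\sin\lambda\tau\le0$. At these points,
\[
|G-P(\tau^2)|\ge\frac1{2\lambda\tau}\ge\frac1{16\pi k}.
\]
So the minimum in (\ref{slice}) is at least $ck^{-2}$, and
\[
E_n(\rho)\ge c\,r^{2s}D^{-s}k^{-2s-2}\ge c'\,r^{2s}D^{-5}n^{-\frac{2s+2}{D-2}} .\qquad\Box
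\]

\bigskip
{\bf Remark (other noise laws).} Suppose that $\xi$ has a density proportional to $\phi I_\B$, where $\phi$ is smooth, positive, radial and nonincreasing, with $\phi(0)=1$. The truncated Gaussian is an example. We let the constants depend on $\phi$.

Theorem \ref{T2} holds with the same proof, with $I_{B(0,10)}$ replaced by $\phi(\cdot/10)I_{B(0,10)}$. This function has the same Fourier decay bound, $\beta$ remains smooth, and in Step 3 only the positive part of $\nu_k$ contributes.

For $d\ge2$, the first entries of (\ref{deepapp}) and (\ref{deeplearn}) also remain valid. Write $\phi I_\B=\E\,I_{\vartheta\B}$ for a random $\vartheta\in(0,1]$, and set $b(x)=\E\,\mu(B(x,r\vartheta))$. In Step 2 of the proof of Theorem \ref{T1}, give the balls independent radii distributed as $r\vartheta$. Since $\operatorname{Var}I_k\le\E I_k$, the estimate (\ref{pt}) holds with $b$ in place of $q$. Integrating against $d\rho_X\le b\,dx/(V_r\min_\B\phi)$ bounds the squared error by $CD^dr^{2s}(h/r)^d$, which is at most $CD^dh^{2s}$ for $r>h$. The other steps are unchanged.

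\end{document}
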